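# Network-by-Network Lower Bounds for Learning Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the algorithm of Conitzer, Panigrahi and Zhang for learning opinions can be improved on an individual network. Suppose an $n$-node live-edge network has instability at most $\varepsilon$, and some learner designed for it achieves expected error $\varepsilon$ with $m$ samples. We show that their algorithm then achieves expected error $O(\varepsilon\log n)$ with $O((m/\varepsilon)\log(n/\varepsilon))$ samples, whatever the width of the network. Assuming that, for some $\gamma>0$, 3SAT on $N$ variables has no randomized $2^{O(N^\gamma)}$-time algorithm, we show that no polynomial-time learner reduces the factor $\log n$ to $o(\log n)$, even with $\mathrm{poly}(m,1/\varepsilon,\log n)$ samples.

## 1. Introduction

Suppose a health agency wants to know whom an awareness campaign has reached. It can survey a few random residents, and it has a probabilistic model of who passes information to whom. It does not know where the message first took hold, or which conversations actually happened.

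Conitzer, Panigrahi and Zhang (2020), henceforth CPZ, formalized this task. They consider *stable* networks, in which two independent runs of the propagation from the same seeds usually disagree on at most an $\varepsilon_0$ fraction of the population. For $\varepsilon$ above a constant multiple of $\varepsilon_0$, they show that a majority vote of minimum cuts achieves error $\varepsilon$ with $\widetilde O(d/\varepsilon)$ samples. Here $d$ is the expected *width*, the largest number of mutually unreachable nodes. Their matching lower bound uses a deterministic network and a worst-case population distribution.

The agency, however, faces one network and one population, and these may be much easier than the width suggests. This leaves two questions:

- What lower bound holds for a *given* stable network and population distribution?
- How close can an efficient algorithm come to the best learner for that network?

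### 1.1. Our Results

Let $\sigma$ be the expected disagreement between two independent runs of the propagation, maximized over seed sets. Let $\mathrm{opt}(m)$ be the best expected error achievable with $m$ samples by a learner that knows the network and the population distribution and has unlimited time.

**Theorem 1.1 (Main Result, Informal).**

1. *For every $n$-node network and distribution with $\sigma\le\varepsilon$ and $\mathrm{opt}(m)\le\varepsilon$, the CPZ algorithm achieves expected error $O(\varepsilon\log n)$ with $O((m/\varepsilon)\log(n/\varepsilon))$ samples.*
2. *Assume that for some $\gamma>0$, 3SAT on $N$ variables has no randomized $2^{O(N^\gamma)}$-time algorithm. Then no polynomial-time learner guarantees expected error $\varepsilon\cdot o(\log n)$ on all such networks with $\mathrm{poly}(m,1/\varepsilon,\log n)$ samples.*

The first part rests on an unconditional lower bound that applies to every network and every distribution (Theorem 4.1).

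For the second part, we construct networks with the uniform distribution on which $\sigma=O(1/\log n)$ and $\log^2 n$ samples suffice for error $O(1/\log n)$. Under the assumption, an efficient learner with a prescribed polylogarithmic sample budget cannot even guarantee error $0.49$ on them (Theorem 5.1). These networks use the correlations between edges that the CPZ model allows, so they are not independent cascade networks.

### 1.2. Related Work

The closest work is CPZ, whose model and algorithm we use. A sequel treats nodes with individual features (Conitzer et al., 2022). Live-edge descriptions of propagation go back to Kempe et al. (2003), and width also governs monotone classification (Tao, 2025). Our upper bound complements that of CPZ: they lose only a constant factor in the error, but their sample size grows with the width.

Benedek and Itai (1991) characterized learning under a fixed distribution by covers, without regard to running time. We use their observation that a learner with $m$ labels chooses among $2^m$ hypotheses. Dughmi and Pour (2026) study learners that compete with certifiable distribution-dependent error rates. Our benchmark need not be certifiable.

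Tradeoffs between time and samples were first obtained from cryptographic assumptions (Decatur et al., 2000). Blanc et al. (2025) obtained them from NP-hardness, by letting a concept encode a witness and guessing the learner's labels. The last step of our reduction follows theirs. The new difficulty is that we cannot choose the concept class. Every set of nodes is a legal seed set, including sets that describe partial or inconsistent witnesses, and all the resulting outcomes must be stable and statistically easy to learn.

To handle these seed sets we borrow standard ideas from probabilistically checkable proofs: tensor checks and curves (Arora et al., 1998), accepting answers as nodes (Feige et al., 1996), subsampling of tests (Zuckerman, 1996), and the list-decoding analysis of low-degree tests (Raz & Safra, 1997; Arora & Sudan, 2003). Low-degree encodings of subexponential length also appear in Amireddy et al. (2025).

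## 2. Preliminaries

Throughout, $\log$ is base 2, and $O(\cdot)$ hides absolute constants unless stated otherwise.

### 2.1. Learning Opinions

A *network* $\mathcal G$ is a distribution over directed graphs on a set $V$ of $n\ge2$ nodes, and $\mathcal D$ is a distribution on $V$. Write $R_G(S)$ for the nodes reachable from $S$ in $G$, including $S$ itself. Write $R_G^{-1}(S)$ for the nodes that reach $S$. A set $H$ is *closed* in $G$ if $R_G(H)=H$.

A seed set $S\subseteq V$ is fixed, a hidden graph $G^*\sim\mathcal G$ is drawn, and the *outcome* is $X=R_{G^*}(S)$. The learner sees independent nodes from $\mathcal D$, labeled by membership in $X$, and outputs a set $H$. Its *error* is $\max_S\mathbb E\,\mathcal D(H\triangle X)$. We let $\mathrm{opt}(m)$ be the infimum of the error over all randomized learners with $m$ samples. These learners may depend arbitrarily on $\mathcal G$ and $\mathcal D$.

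**Definition 2.1 (Instability).** For independent $G,G'\sim\mathcal G$, let
$$\sigma=\max_{S\subseteq V}\ \mathbb E\,\mathcal D\big(R_G(S)\triangle R_{G'}(S)\big).$$

CPZ call a network $(\varepsilon_0,\delta_0)$-stable if, for every $S$, the expected disagreement conditioned on $G$ is at most $\varepsilon_0$ with probability at least $1-\delta_0$. For any $\delta_0<1$, this implies $\sigma\le2\varepsilon_0$ by the triangle inequality. Conversely, every network is $(\sigma/\delta_0,\delta_0)$-stable by Markov's inequality.

> **Algorithm 1** Majority of Minimum Cuts (CPZ)
>
> **Input:** $M$ labeled samples, an integer $\theta$, and sample access to $\mathcal G$.
>
> 1. Draw $\theta$ independent graphs from $\mathcal G$.
> 2. For each drawn graph $G$, find a closed set $H_G$ that mislabels the fewest samples, breaking ties by any fixed rule.
> 3. Return the nodes that lie in at least $\theta/2$ of these sets.

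CPZ show that step 2 is a minimum cut computation, so the algorithm runs in time $\mathrm{poly}(n,M,\theta)$. We write $\widehat{\mathcal D}$ for the empirical distribution of the sample. The next lemma is standard.

**Lemma 2.1.** *Let $\mathcal C\subseteq 2^V$. Suppose that for each $S$, some $C\in\mathcal C$ has $\mathbb E\,\mathcal D(R_G(S)\triangle C)\le\varepsilon$. Then $\mathrm{opt}(m)\le2\varepsilon+8(1+\ln|\mathcal C|)/m$.*

*Proof.* Output a member of $\mathcal C$ with the least empirical error. Its expected empirical error is at most $\varepsilon$. By the Chernoff bound, the probability that some $C\in\mathcal C$ has $\mathcal D(C\triangle X)>2\widehat{\mathcal D}(C\triangle X)+t$ is at most $\min\{1,|\mathcal C|e^{-mt/8}\}$. Integrate over $t\ge0$. □

### 2.2. Tools

The *agreement* of two functions is the fraction of inputs on which they are equal. Besides elementary tail bounds and the Schwartz–Zippel lemma, we use the following results.

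**Fact 2.2** (Boucheron et al., 2000; Vondrák, 2010). *Let $f$ be a nonnegative monotone submodular function with marginal values at most 1. Let $A$ contain each element independently, and let $\mu=\mathbb Ef(A)$. Then $\Pr[f(A)\le\mu/2]\le e^{-\mu/8}$.*

**Fact 2.3** (Bellare & Rompel, 1994). *Let $k\ge4$ be even, and let $Z$ be a sum of $k$-wise independent variables in $[0,1]$, with $\mathbb EZ=\mu$. Then $\Pr[|Z-\mu|\ge t]\le8((k\mu+k^2)/t^2)^{k/2}$.*

**Fact 2.4** (Harsha et al., 2023, Theorem 1.5). *There is a constant $c_0$ such that the following holds whenever $\zeta\in(0,1)$ and $q\ge k(2/\zeta)^{c_0}$. Suppose that, on a uniformly random line, $f:\mathbb F_q^r\to\mathbb F_q$ has expected agreement $\alpha$ with the best univariate polynomial of degree at most $k$. Then $f$ has agreement at least $\alpha-\zeta$ with a polynomial of total degree at most $k$.*

**Fact 2.5** (Sudan et al., 2001). *There is a constant $c_1$ such that, given $f:\mathbb F_q^r\to\mathbb F_q$ and $\zeta>c_1\sqrt{k/q}$, a randomized $\mathrm{poly}(q^r)$-time algorithm outputs a list that, with high probability, contains every polynomial of degree at most $k$ having agreement at least $\zeta$ with $f$.*

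**Fact 2.6** (Valiant & Vazirani, 1986). *There is a randomized polynomial-time map from 3CNF formulas to 3CNF formulas that preserves unsatisfiability, and that maps a satisfiable formula to a uniquely satisfiable one with inverse polynomial probability.*

## 3. Warmup: Layered Networks

We first describe a way of building stable networks, which explains where the logarithm comes from. Users are arranged in levels, and each level needs twice as much exposure to become active as the level before it. Whatever the exposure is, only a constant number of levels are in doubt.

A *channel system* consists of a nonempty finite set $\mathcal U$ of *types*, finite sets $\Sigma$ of *sources* and $\mathcal T$ of *channels*, and a relation specifying which sources *point to* which types *through* which channels. For $S\subseteq\Sigma$, the *load* $\lambda_S(u)$ is the number of channels through which at least one member of $S$ points to $u$.

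**Definition 3.1 (Layered Network).** Fix a channel system and integers $L\ge2$ and $\Lambda\ge4^L$. The nodes are the sources, together with $\Lambda+|\Sigma|$ *users* for each type $u\in\mathcal U$ and level $j\in[L]$. The distribution $\mathcal D$ is uniform on all nodes. Put $p_j=2^{L-j}/\Lambda$, and make the following choices independently.

- Each user draws a rank in $\{0,\dots,L\}$, with $\Pr[\text{rank}\ge j]=p_j$ for $j\in[L]$. Users of rank 0 are *listeners*.
- Each channel is *open at level $j$* with probability $p_j$, for each $j\in[L]$.

A user of positive rank has an edge to every listener whose level is at most that rank. A source has an edge to a listener of type $u$ and level $j$ if it points to $u$ through a channel that is open at level $j$. There are no other edges.

Define the *height* of an exposure $x\ge0$ by
$$h(x)=\min\{L,\max\{0,\,L+\log(x/\Lambda)\}\},\qquad h(0)=0.$$
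For $g:\mathcal U\to[0,L]$, let $\langle g\rangle$ be the set of users whose type $u$ and level $j$ satisfy $j\le g(u)$. With $u$ uniform in $\mathcal U$, we have
$$\mathcal D(\langle g\rangle\triangle\langle g'\rangle)\le\frac{1+\mathbb E_u|g(u)-g'(u)|}{L}.\tag{1}$$

**Lemma 3.1.** *Suppose the seed set consists of sources $S\subseteq\Sigma$ and $s$ users, and let $g(u)=h(\lambda_S(u)+s)$. Then the outcome $X$ satisfies $\mathbb E\,\mathcal D(X\triangle\langle g\rangle)\le7/L$. In particular, $\sigma\le14/L$.*

*Proof.* The sources have mass at most $1/L$. If $s\le\Lambda$, so do the seeded users. If $s>\Lambda$, then $g\equiv L$ and the seeded users lie in both sets.

Consider an unseeded user of type $u$ and level $j$. It fails to be a listener with probability at most $2^{-L}\le1/L$. Only listeners have incoming edges, and they have no outgoing edges. So, conditioned on being a listener, the user is active with probability $1-(1-p_j)^x$, where $x=\lambda_S(u)+s$.

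If $j\le g(u)$, then $xp_j\ge2^{g(u)-j}$, and the user is inactive with probability at most $e^{-xp_j}\le2^{j-g(u)}$. If $j>g(u)$, it is active with probability at most $xp_j\le2^{g(u)-j}$. Since $\sum_j2^{-|g(u)-j|}\le4$, these errors contribute at most $4/L$. The bound on $\sigma$ follows from the triangle inequality. □

Call an $n$-node network *$\varepsilon$-easy* if, under the uniform distribution, $\sigma\le\varepsilon$ and $\mathrm{opt}(\lfloor\log^2n\rfloor)\le\varepsilon$.

**Proposition 3.2.** *For $L\ge2$ and $n=L4^L$, there is an $O(1/\log n)$-easy network with expected width at least $(1-2^{-L})n$, in which each node reaches any other given node with probability at most $2^{-L}$.*

*Proof.* Take one type, no sources, and $\Lambda=4^L$. There are only $L+1$ sets $\langle g\rangle$, so Lemmas 3.1 and 2.1 give $\sigma+\mathrm{opt}(L^2)=O(1/L)$. The other claims hold because a listener reaches only itself. □

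## 4. The General Case: Bounds for Every Network

Proposition 3.2 shows that the width can be far larger than the number of samples needed. We replace it by a parameter that depends only on $\mathcal D$ and the pairwise reachability probabilities.

**Definition 4.1 (Scattered Sets).** Say that $u$ *reliably reaches* $v$ if $\Pr[v\in R_G(u)]\ge0.8$. Let $Q(u)$ be the set of such $v$, and let $Q(A)=\bigcup_{u\in A}Q(u)$. A set $U$ is *$k$-scattered* if $\mathcal D(Q(u)\cap U)\le1/k$ for every $u\in U$. Let $\eta(k)$ be the largest mass of a $k$-scattered set.

### 4.1. A Lower Bound for All Learners

**Theorem 4.1.** *For every network, every distribution, every integer $m\ge1$ and every $k\ge1$,*
$$\mathrm{opt}(m)+\sigma+\frac mk\ \ge\ \Omega\!\left(\frac{\eta(k)}{\log n}\right).$$

The idea is to seed a scattered set at random, at a rate for which many nodes are barely reached. If these nodes are reached mainly through unreliable connections, the network is unstable. Otherwise their labels carry more than $m$ bits of information.

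*Proof.* Fix a $k$-scattered set $U$. For $v\in U$, let $a_v\ge1$ be the number of nodes of $U$ that reliably reach $v$. Let $Y_v(G)$ be the set of the other nodes of $U$ that reach $v$ in $G$. Let $b_v$ be the least nonnegative integer with $\Pr[|Y_v(G)|>b_v]\le0.01$.

Partition $U$ according to $\lfloor\log\max\{a_v,b_v\}\rfloor$ and to whether $b_v>a_v$. There are at most $2(1+\log n)$ classes. Fix a class $W$, with $\max\{a_v,b_v\}\in[s,2s)$ for $v\in W$, and let $w=\mathcal D(W)$. It suffices to show that $w=O(\mathrm{opt}(m)+\sigma+m/k)$.

Let the seed set $A$ contain each node of $U$ independently with probability $1/(100s)$. A node $v\in W$ is reached by at most $4s$ nodes of $U$ with probability at least $0.99$. Hence
$$\Pr_{A,G}[v\in R_G(A)]\le0.05.\tag{2}$$

**Case 1: $b_v>a_v$ on $W$.** Fix $v\in W$. By the minimality of $b_v$, we have $|Y_v(G)|\ge s$ with probability at least $0.01$. Condition on such a $G$.

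Each node of $Y_v(G)$ fails to reach $v$ in an independent graph $G'$ with probability at least $0.2$. So at least a tenth of them fail with probability at least $0.1$. With probability at least $0.09$, this happens and, in addition, at most $4s$ nodes of $U$ reach $v$ in $G'$.

We then have two disjoint subsets of $U$. The first has at least $s/10$ nodes, all reaching $v$ in $G$. The second consists of the at most $4s$ nodes reaching $v$ in $G'$. The set $A$ meets the first and misses the second with probability at least $0.96(1-e^{-1/1000})$. Thus $\Pr[v\in R_G(A)\setminus R_{G'}(A)]=\Omega(1)$. Summing over $v\in W$ with weights $\mathcal D(v)$ gives $\sigma=\Omega(w)$.

**Case 2: $a_v\ge b_v$ on $W$.** Now $a_v\ge s$, so each $v\in W$ lies in $Q(A)$ with probability at least $1-e^{-1/100}\ge1/200$. We may assume $kw\ge10^5m$, since otherwise we are done.

Take any learner, and condition on its internal randomness and on the sampled nodes. These are independent of $A$ and of the hidden graph $G$. The output now belongs to a fixed list of at most $2^m$ sets.

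For a listed set $H$ with $\mathcal D(W\setminus H)\ge w/2$, consider
$$f(A)=k\,\mathcal D\big(Q(A)\cap(W\setminus H)\big).$$
This function is monotone and submodular, and its mean is at least $kw/400$. Its marginal values are at most 1 because $U$ is scattered. By Fact 2.2, except with probability $2^me^{-kw/3200}\le0.1$, every such $H$ satisfies $\mathcal D(Q(A)\setminus H)\ge w/800$.

By (2) and Markov's inequality, $\mathcal D(R_G(A)\cap W)\le w/4$ with probability at least $0.8$. In that event, every $H$ with $\mathcal D(W\setminus H)<w/2$ satisfies $\mathcal D(H\setminus R_G(A))\ge w/4$.

Therefore, with probability at least $0.7$, the output $H$ satisfies
$$\mathcal D(H\triangle R_G(A))+\mathcal D(Q(A)\setminus R_G(A))\ge w/800.$$
For fixed $A$ and $v\in Q(A)$, the probability $\pi=\Pr[v\in R_G(A)]$ is at least $0.8$, so $1-\pi\le2\pi(1-\pi)$. The second term thus has expectation at most $\sigma$. The first has expectation at most the learner's error. Hence $\mathrm{opt}(m)+\sigma=\Omega(w)$. □

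The factor $\log n$ is necessary. In Proposition 3.2 we have $\eta(n)=1$, while the left side of the theorem is $O(1/\log n)$ for $m=L^2$ and $k=n$.

### 4.2. An Upper Bound for the Majority of Minimum Cuts

We next show that the persistent mistakes of Algorithm 1 essentially form scattered sets.

**Theorem 4.2.** *Let $k\ge1$, $\varepsilon\in(0,1/2]$, $M\ge160k\ln(2n/\varepsilon)$ and $\theta\ge50\ln(1/\varepsilon)$. For every network and distribution, Algorithm 1 has error at most $3\eta(k)+40\sigma+21\varepsilon$.*

*Proof.* Fix a seed set $S$, and let $X$ be the outcome. Let $G\sim\mathcal G$ be independent of $X$ and the sample, and put $K=20k$. Since $R_G(S)$ is closed in $G$,
$$\mathbb E\,\widehat{\mathcal D}(H_G\triangle X)\le\mathbb E\,\widehat{\mathcal D}(R_G(S)\triangle X)\le\sigma.\tag{3}$$

Build a set $P_G^+$ greedily, starting from $\emptyset$. While some $u\in H_G$ has $\mathcal D(R_G(u)\setminus(X\cup P_G^+))>1/K$, add $R_G(u)\setminus X$ to $P_G^+$. At the end, for some $F\subseteq H_G$,
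$$P_G^+=R_G(F)\setminus X\subseteq H_G\setminus X,\qquad\mathcal D(P_G^+)\ge|F|/K.$$

Condition on $G$ and $X$. Suppose $F$ has $i\ge1$ elements and $R_G(F)\setminus X$ has mass at least $i/K$. The probability that its empirical mass is below half its mass is at most $e^{-Mi/(8K)}\le(\varepsilon/2n)^i$. The sum of these probabilities over all $F$ is at most $\varepsilon$. Together with (3), this gives $\mathbb E\,\mathcal D(P_G^+)\le2\sigma+\varepsilon$.

Now reverse all edges, and complement $X$ and $H_G$. The same argument gives a set $P_G^-\subseteq X\setminus H_G$ with $\mathbb E\,\mathcal D(P_G^-)\le2\sigma+\varepsilon$ and
$$\mathcal D\big((R_G^{-1}(v)\cap X)\setminus P_G^-\big)\le1/K\quad\text{for all }v\notin H_G.$$

Next fix $X$ and the sample, and set aside two kinds of nodes.

- Nodes with $\Pr_G[v\in H_G\triangle X]<0.4$. By Hoeffding's inequality, the vote mislabels each of them with probability at most $e^{-\theta/50}\le\varepsilon$.
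- Nodes with $\Pr_G[v\in P_G^+\cup P_G^-]>0.1$. By Markov's inequality, their mass, averaged over $X$ and the sample, is at most $40\sigma+20\varepsilon$.

Let $W^+$ be the remaining nodes outside $X$, and $W^-$ the remaining nodes inside $X$.

Suppose $u,v\in W^+$ and $v\in Q(u)$. With probability at least $0.4-0.2-0.1=0.1$, we have $u\in H_G$, $v\in R_G(u)$ and $v\notin P_G^+$. Summing over $v$ and using the stopping rule of the greedy procedure,
$$\mathcal D(Q(u)\cap W^+)\le10/K=1/(2k).$$
So $W^+$ is $k$-scattered, and $\mathcal D(W^+)\le\eta(k)$.

In the same way, each $v\in W^-$ is reliably reached by nodes of $W^-$ of total mass at most $1/(2k)$. Hence
$$\sum_{u\in W^-}\mathcal D(u)\,\mathcal D(Q(u)\cap W^-)\le\mathcal D(W^-)/(2k).$$
The nodes $u\in W^-$ with $\mathcal D(Q(u)\cap W^-)\le1/k$ therefore carry at least half the mass of $W^-$. They form a $k$-scattered set, so $\mathcal D(W^-)\le2\eta(k)$. Adding the four contributions proves the theorem. □

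**Corollary 4.3.** *Suppose $m\ge1$, $\sigma\le\varepsilon\le1/2$ and $\mathrm{opt}(m)\le\varepsilon$. Then Algorithm 1 achieves error $O(\varepsilon\log n)$ with $O((m/\varepsilon)\log(n/\varepsilon))$ samples and $O(\log(1/\varepsilon))$ sampled graphs.*

*Proof.* Apply Theorems 4.1 and 4.2 with $k=m/\varepsilon$. □

## 5. Obstacles to Efficient Learning

The network in Proposition 3.2 has a simple efficient learner. We now hide a satisfying assignment inside a layered network, so that learning the outcome requires finding the assignment.

**Theorem 5.1.** *Assume that for some $\gamma>0$, 3SAT on $N$ variables has no randomized $2^{O(N^\gamma)}$-time algorithm. In each of the following settings, no randomized polynomial-time learner with $M$ samples has error at most $0.49$ on all sufficiently large $\varepsilon$-easy networks:*

*(a) $M=(\log n)^b$ and $\varepsilon=C_b/\log n$, where $b\ge1$ is arbitrary and $C_b\ge1$ is a suitable constant;*

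*(b) $\varepsilon=(\log n)^{\delta-1}$ and $M=2^{(\log n)^{\delta'}}$, where $\delta\in(0,1)$ is arbitrary and $\delta'>0$ is a suitable constant.*

*This holds for layered networks, even if the learner is given their full description.*

Part (a) implies the second part of Theorem 1.1. Indeed, for $m=\lfloor\log^2n\rfloor$ and $\varepsilon\ge1/\log n$, a budget of $\mathrm{poly}(m,1/\varepsilon,\log n)$ samples is at most $(\log n)^b$ for a fixed $b$. For $\varepsilon=C_b/\log n$, an error of $\varepsilon\cdot o(\log n)$ tends to zero.

The sources of our network will be local pieces of an encoded assignment. We will show that any set of correct pieces spreads its load almost evenly over one particular half of the types. Any set of incorrect pieces spreads its load almost evenly over all types. Each outcome is then approximately described by two heights.

**Parameters.** Let $\Phi$ be a 3CNF formula with $N$ variables, where $N$ is large. Take integers $a\ge1$ and $\ell\ge2$ with $\ell^a\ge N$, and put
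$$r=a\ell+24a\ell^2.$$
Let $q$ be the power of two in $[r^c,2r^c)$, where $c$ is a large absolute constant. Put $\mathbb F=\mathbb F_q$ and $L=\lfloor(r\log q)/4\rfloor$. For large $N$ we have $a\le r\le L\le r^2$. Below, "since $q$ is large" refers to an inequality of the form $q\ge r^{O(1)}$, which the choice of $c$ guarantees.

### 5.1. Encoding the Formula

We need an encoding in which each assignment has exactly one valid proof.

**Lemma 5.2.** *One can construct polynomial maps $A_1,\dots,A_{29}:\mathbb F^{r'}\to\mathbb F^r$ of degree at most 2, with $r'=O(r)$, and polynomials $\Psi_1,\dots,\Psi_{17}$ of degree at most $6a$, with the following property. The $r$-variate polynomials $P$ satisfying the formal identities*
$$\Psi_i\big(\xi,P(A_1(\xi)),\dots,P(A_{29}(\xi))\big)=0\qquad(i\in[17])\tag{4}$$
*correspond bijectively to the satisfying assignments of $\Phi$. Each has degree at most $3a$, and its assignment appears among its coefficients.*

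*Proof.* Index the variables $z_i$ by $[\ell]^a$, adding dummy variables as needed. In characteristic two, a clause is an equation
$$(z_i+s_1)(z_j+s_2)(z_k+s_3)=0,\qquad s\in\{0,1\}^3.$$
Add the equations $z_i^2(z_i+1)=0$ for all variables, and $z_i^3=0$ for dummy variables. These have the same form. The solutions over $\mathbb F$ are now exactly the satisfying assignments.

Let $C^s$ be the $0/1$ array, indexed by $[\ell]^{3a}$, that marks the triples having an equation with pattern $s$. Let $\mathbf 1$ be the all-ones array indexed by $[\ell]^a$, and put
$$Z^s=(z+s_1\mathbf 1)\otimes(z+s_2\mathbf 1)\otimes(z+s_3\mathbf 1).$$
The equations say that $C^s_\alpha Z^s_\alpha=0$ for all $s$ and $\alpha$.

Identify an array $T$ indexed by $[\ell]^k$ with the multilinear form $T(x_1,\dots,x_k)=\sum_\alpha T_\alpha\prod_tx_t[\alpha_t]$. For $\ell\times\ell$ matrices $X_t$, define
$$W^s(X_1,\dots,X_{3a})=\sum_{\alpha,\beta}C^s_\alpha Z^s_\beta\prod_tX_t[\alpha_t,\beta_t].$$
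The encoding of $z$ is $P_z=z(\cdot)+\sum_sW^s(\cdot)$, where the nine summands use disjoint *groups* of variables. Each vector or matrix argument is a *block*. There are $r$ variables in total.

For any polynomial $P$ in these variables, let $P^0$ and $P^s$ denote its restrictions to the nine groups, obtained by setting all other variables to zero. We impose three kinds of identities.

(i) $P(\tau\cdot w)=\sum_g\tau^gP^g(w)$. Here $\tau$ has one scalar per block, $\tau\cdot w$ scales each block of $w$, and $\tau^g$ is the product of the scalars in group $g$.

(ii) For each $s$,
$$P^s(x_1y_1^\top,\dots,x_{3a}y_{3a}^\top)=C^s(x_1,\dots,x_{3a})\prod_{i=1}^3\big(P^0(y^{(i)})+s_i\mathbf 1(y^{(i)})\big),$$
where $y^{(1)},y^{(2)},y^{(3)}$ are the consecutive thirds of $(y_1,\dots,y_{3a})$.

(iii) For each $s$, $P^s(\operatorname{diag}x_1,\dots,\operatorname{diag}x_{3a})=0$.

With $\xi=(\tau,w,x,y)$, these are 17 identities of the form (4). They involve $10+11+8=29$ values of $P$, and have the stated degrees. They hold for $P_z$ whenever $z$ is satisfying.

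Conversely, suppose $P$ satisfies them. Comparing monomials in $\tau$ in (i) shows that $P$ is a sum of nine forms, each multilinear in the blocks of one group. In particular, $P^0=z(\cdot)$ for some array $z$. Comparing coefficients in (ii) gives $P^s=W^s$. Finally, (iii) gives $C^s_\alpha Z^s_\alpha=0$ for all $s$ and $\alpha$. □

Until Section 5.4, assume that $\Phi$ has exactly one satisfying assignment, and let $P^*$ be its polynomial. The construction of the network will not use $P^*$.

### 5.2. Tests and Answers

A *test* is a triple $\omega=(\xi,x,x')\in\mathbb F^{r'}\times\mathbb F^r\times\mathbb F^r$. It defines the linear map
$$\phi_\omega(y)=\sum_{i=1}^{29}y_iA_i(\xi)+y_{30}x+y_{31}x',\qquad y\in\mathbb F^{31}.$$
An *answer* to $\omega$ is a polynomial $\psi(y)$ of degree at most $3a$ such that $\Psi_i(\xi,\psi(e_1),\dots,\psi(e_{29}))=0$ for all $i$, where the $e_j$ are the unit vectors. The answer $P^*\circ\phi_\omega$ is *honest*, and all others are *dishonest*.

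Let $Y=\{y\in\mathbb F^{31}:y_{30}\ne0\}$. For $y\in Y$ and a uniform test, the pair $(\phi_\omega(y),x')$ is uniform. For $y,y'\in Y$, the points $\phi_\omega(y)$ and $\phi_\omega(y')$ are independent unless $(y_{30},y_{31})$ and $(y'_{30},y'_{31})$ are proportional. That happens for a $1/q$ fraction of pairs. So every $F:\mathbb F^r\to[0,1]$ satisfies
$$\mathbb E_\omega\Big(\mathbb E_{y\in Y}F(\phi_\omega(y))-\mathbb EF\Big)^2\le1/q.\tag{5}$$

**Lemma 5.3.** *Let $\rho=1/(2L^3)$ and $f:\mathbb F^r\to\mathbb F$. For all but a $\rho$ fraction of tests $\omega$, every dishonest answer has agreement less than $\rho$ with $f\circ\phi_\omega$ on $Y$.*

*Proof.* Put $\zeta=\rho^2/16$. List the polynomials $P_1,P_2,\dots$ of degree at most $3a$ that have agreement at least $\zeta$ with $f$. Any two have agreement at most $3a/q$ with each other. Since $q$ is large, inclusion–exclusion shows that the list has at most $2/\zeta$ members.

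Let $Z$ be the set of points where $f$ equals some $P_i$. Define $f'=f$ outside $Z$. On $Z$, let $f'$ be the $(3a+1)$-st power of the first coordinate. Every polynomial of degree at most $3a$ then has agreement at most $\zeta+(3a+1)/q\le2\zeta$ with $f'$.

Suppose that more than a $\rho$ fraction of tests have a dishonest answer $\psi_\omega$ with agreement at least $\rho$. Set $\psi_\omega=0$ for the other tests. Each $P_i\ne P^*$ violates an identity (4), whose left side has degree at most $36a^2$ in $\xi$. So $P_i\circ\phi_\omega$ is an answer for at most a $36a^2/q$ fraction of tests. Since $q$ is large, for at least a $\rho/2$ fraction of tests the chosen dishonest answer differs from every $P_i\circ\phi_\omega$.

For such a test, $\psi_\omega$ equals some $P_i\circ\phi_\omega$ on at most a $(2/\zeta)\cdot3a/(q-1)\le\rho/2$ fraction of $Y$. Its remaining agreements with $f\circ\phi_\omega$ occur at points outside $Z$. Hence
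$$\Pr_{\omega,\,y\in Y}\big[\psi_\omega(y)=f'(\phi_\omega(y))\big]\ge\rho^2/4=4\zeta.$$

Replace $y$ by $y+te_{31}$ for a uniform $t\in\mathbb F$, which preserves its distribution. As $t$ varies, the point $\phi_\omega(y)+tx'$ traces a uniform line, unless $x'=0$. On this line $\psi_\omega$ gives a polynomial in $t$ of degree at most $3a$. So $f'$ has expected agreement at least $4\zeta-q^{-r}$ with the best polynomial on a random line. Fact 2.4 applies since $q$ is large. It gives a polynomial of degree at most $3a$ with agreement at least $3\zeta-q^{-r}>2\zeta$ with $f'$, a contradiction. □

We can now define the types. Let $\mathcal U$ consist of the triples $(x,\chi,\iota)$, where $x\in\mathbb F^r$, $\chi:\mathbb F\to\mathbb F_2$ is a nonzero $\mathbb F_2$-linear map, and $\iota\in\mathbb F_2$. The *true* types are
$$\mathcal U^*=\{(x,\chi,\chi(P^*(x)))\},$$
and they form half of $\mathcal U$. For $B\subseteq\mathcal U$, the *share* of $B$ in an answer $\psi$ to $\omega$ is
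$$\Pr_{y\in Y,\,\chi}\big[(\phi_\omega(y),\chi,\chi(\psi(y)))\in B\big].$$
Write $\beta=|B|/|\mathcal U|$ and $\beta^*=|B\cap\mathcal U^*|/|\mathcal U^*|$. A test is *good for $B$* if the share of $B$ is at least $\beta^*-3/L$ in its honest answer, and at least $\beta-3/L$ in every dishonest answer.

**Lemma 5.4.** *For every $B\subseteq\mathcal U$, all but a $1/L$ fraction of tests are good for $B$.*

*Proof.* Let $\beta_x$ be the density of $B$ among the types with first coordinate $x$. For $v\in\mathbb F$, put $\mu_x(v)=\Pr_\chi[(x,\chi,\chi(v))\in B]$. For uniform $v$, the bits $\chi(v)$ are uniform and pairwise independent. So $\mu_x(v)$ has mean $\beta_x$ and variance at most $1/q$.

By Chebyshev's inequality, at most $L^2$ values $v$ have $\mu_x(v)<\beta_x-1/L$. Call them *deficient* at $x$. Choose $L^2$ functions $\mathbb F^r\to\mathbb F$ that together take every deficient value at every point, and apply Lemma 5.3 to each. Outside a $1/(2L)$ fraction of tests, every dishonest answer takes deficient values on at most a $1/(2L)$ fraction of $Y$.

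Next apply (5) to $x\mapsto\beta_x$ and $x\mapsto\mu_x(P^*(x))$, whose means are $\beta$ and $\beta^*$. Outside a $2L^2/q\le1/(2L)$ fraction of tests, both averages over $Y$ are within $1/L$ of their means.

For every remaining test, the honest share is at least $\beta^*-1/L$, and each dishonest share is at least $\beta-1/L-1/L-1/(2L)$. □

### 5.3. The Hard Network

A layered network responds to loads as small as $2^{-L}\Lambda$. We must therefore reduce the exceptional fraction in Lemma 5.4 from $1/L$ to below $2^{-L}$. We do this by bundling tests along curves.

A *curve* is a polynomial map $t\mapsto\omega(t)$ from $\mathbb F$ to the space of tests, of degree less than $2r$. It is *good for $B$* if all but a $2/L$ fraction of its $q$ tests are good for $B$. The tests on a uniform curve are $2r$-wise independent. By Lemma 5.4 and Fact 2.3, and since $q$ is large, a uniform curve fails to be good with probability at most
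$$8(4rL^2/q)^r\le q^{-r/2}\le4^{-L}.$$

Draw a list of $q^{3r}$ independent curves, treating repeated entries as distinct. There are at most $2^{2q^{r+1}}$ sets $B$, and $q^{3r}4^{-L}\ge q^{5r/2}$. By the Chernoff bound and a union bound, the following holds with probability $1-o(1)$:

> $(\ast)$ For every $B\subseteq\mathcal U$, all but a $2\cdot4^{-L}$ fraction of the listed curves are good for $B$.

The channel system has types $\mathcal U$ and is defined as follows.

- A *source* is a listed curve $\omega(\cdot)$ together with a polynomial $\psi(t,y)$, of degree at most $12ar$ in $t$ and at most $3a$ in $y$, such that $\psi(t,\cdot)$ is an answer to $\omega(t)$ for every $t\in\mathbb F$.
- A *channel* is a listed curve together with $t\in\mathbb F$, $y\in Y$ and a nonzero linear map $\chi$.
- A source uses exactly the channels of its own curve. Through $(t,y,\chi)$ it points to the type $(\phi_{\omega(t)}(y),\chi,\chi(\psi(t,y)))$.

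Let $\mathcal G_\Phi$ be the layered network for this system, with $L$ levels and
$$\Lambda=|\mathcal T|/|\mathcal U|=q^{2r+1}|Y|/2\ge4^L.$$
Each curve has at most $q^{(12ar+1)(3a+1)^{31}}$ candidate polynomials. So the network can be built by enumeration in time $2^{O(a^{32}L)}$, and
$$2L\le\log n\le O(a^{32}L).\tag{6}$$

Each curve has one *honest source*, with polynomial $P^*(\phi_{\omega(t)}(y))$. Any other source is *dishonest*. It differs from the honest source in the coefficient of some monomial in $y$, and that coefficient has degree at most $12ar$ in $t$. It therefore gives dishonest answers for all but $12ar\le q/L$ values of $t$. Averaging over $t$, we obtain:

> $(\ast\ast)$ On a curve that is good for $B$, the honest source points into $B$ through at least a $\beta^*-6/L$ fraction of the curve's channels. Each dishonest source does so through at least a $\beta-6/L$ fraction.

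**Lemma 5.5 (Loads Are Even).** *Assume $(\ast)$. Let $S$ consist only of dishonest sources and put $\mathcal U'=\mathcal U$, or let it consist only of honest sources and put $\mathcal U'=\mathcal U^*$. Let $\kappa$ be the fraction of listed curves that have a source in $S$. Then $\lambda_S$ vanishes outside $\mathcal U'$, and*
$$\mathbb E_{u\in\mathcal U'}\big|h(\lambda_S(u))-h(\kappa\Lambda)\big|\le18.$$

*Proof.* Honest sources point only to true types, which gives the first claim. For the second, we may assume $\kappa>0$. Put $\bar\lambda=\kappa\Lambda$.

We first bound upward deviations. A channel determines the first two coordinates of a type, so it contributes to the load of at most two types. Thus
$$\sum_u\lambda_S(u)\le2\kappa|\mathcal T|\le4\bar\lambda|\mathcal U'|.$$
Since $h(x)-h(\bar\lambda)\le x/\bar\lambda$ for all $x\ge0$, upward deviations contribute at most 4 to the average.

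If $\kappa\le2^{-L}$, then $h(\bar\lambda)=0$ and there are no downward deviations. Otherwise, let
$$B=\{u\in\mathcal U':\lambda_S(u)<\bar\lambda/4\},\qquad\beta'=|B|/|\mathcal U'|.$$
By $(\ast)$, at least a $\kappa/2$ fraction of the listed curves are good for $B$ and have a source in $S$. Choose one such source on each of them. By $(\ast\ast)$,
$$\frac{\bar\lambda|\mathcal U|}{2}\Big(\beta'-\frac6L\Big)\le\sum_{u\in B}\lambda_S(u)\le\frac{\bar\lambda|\mathcal U|}{4}\,\beta'.$$
So $\beta'\le12/L$. The downward deviation is at most $L$ on $B$, and at most 2 elsewhere. It contributes at most 14 to the average. □

**Proposition 5.6.** *Assume that $\Phi$ is uniquely satisfiable and that $(\ast)$ holds. Then $\mathcal G_\Phi$ is $O(1/L)$-easy. Moreover, let $X^*$ be the set of users of true type. If the seeds are all the honest sources, the outcome $X$ satisfies $\mathbb E\,\mathcal D(X\triangle X^*)=O(1/L)$.*

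*Proof.* Lemma 3.1 gives $\sigma\le14/L$. Consider any seed set, consisting of honest sources $S_1$, dishonest sources $S_2$, and $s$ users. The exposure $\lambda_{S_1\cup S_2}(u)+s$ lies between $\max\{\lambda_{S_1}(u),\lambda_{S_2}(u),s\}$ and three times this maximum. Its height is thus within $\log3$ of
$$\max\{h(\lambda_{S_1}(u)),\ h(\lambda_{S_2}(u)),\ h(s)\}.$$
By Lemma 5.5, this function is within average distance 36 of a function $g$ that is constant on $\mathcal U^*$ and constant on its complement. By Lemma 3.1 and (1), the outcome is within expected distance $O(1/L)$ of $\langle g\rangle$.

There are at most $(L+1)^2$ such sets $\langle g\rangle$. Lemma 2.1 gives $\mathrm{opt}(L^2)=O(1/L)$, and $L^2\le\log^2n$ by (6).

For the last claim, apply Lemma 5.5 with $\kappa=1$, so that $h(\kappa\Lambda)=L$, and use Lemma 3.1 and (1) again. □

### 5.4. Proof of Theorem 5.1

Suppose a learner as in the theorem exists. We use it to find the satisfying assignment of a uniquely satisfiable formula $\Phi$. The parameters $a$ and $\ell$ are chosen below so that the learner's guarantee applies to $\mathcal G_\Phi$.

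**Running the learner.** Build $\mathcal G_\Phi$, and condition on $(\ast)$. Draw $M$ uniform nodes, and run the learner on all $2^M$ labelings of them. For the analysis, seed all the honest sources and draw a hidden graph. One of the labelings is then the correct one. By Proposition 5.6, its output $H$ satisfies
$$\mathbb E\,\mathcal D(H\triangle X^*)\le0.49+O(1/L).$$

**Decoding.** Apply the following procedure to every output $H$.

1. For each pair $(x,\chi)$, choose a uniform bit $\iota$ and a uniform user of type $(x,\chi,\iota)$. Set $w(x,\chi)=\iota$ if this user is in $H$, and $w(x,\chi)=1-\iota$ otherwise.
2. For each $x$, list the values $v\in\mathbb F$ with $\Pr_\chi[w(x,\chi)\ne\chi(v)]\le0.499$. Let $f(x)$ be a uniform member of the list, or 0 if the list is empty.
3. Apply Fact 2.5 to $f$, with degree $3a$ and a small constant $\zeta$. Read an assignment from each returned polynomial, and check whether it satisfies $\Phi$.

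Consider the output for the correct labeling. Whenever $H$ agrees with $X^*$ on the chosen user, $w(x,\chi)=\chi(P^*(x))$. Users have mass at least $1-1/L$, so for large $N$ the expected fraction of wrong entries of $w$ is at most $0.495$. By Markov's inequality, the list at a uniform $x$ contains $P^*(x)$ with probability at least $0.008$.

As in Lemma 5.4, pairwise independence and Chebyshev's inequality bound the size of every list by $10^6$. So the expected agreement of $f$ with $P^*$ is at least a positive absolute constant, which we call $2\zeta$. With probability at least $\zeta$, the agreement is at least $\zeta$. In that case step 3 finds the assignment with high probability, since $q$ is large.

The whole procedure succeeds with constant probability, and takes time $2^{M+O(a^{32}L)}$.

**Choice of parameters.** For (a), take $a$ to be a large constant and $\ell=\lceil N^{1/a}\rceil$. By (6), the network is $O(a^{32}/\log n)$-easy, which determines $C_b$. Also $\log n\le N^{3/a}$ for large $N$. The running time is therefore $2^{O(N^{3b/a})}$, and the exponent $3b/a$ can be made arbitrarily small.

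For (b), take $a=\lceil\log N\rceil$ and $\ell=a^k$ for a large integer constant $k$. Then $L\ge a^{2k}$, so (6) gives $\log n=O(L^{1+16/k})$. For $k$ large in terms of $\delta$, the network is $(\log n)^{\delta-1}$-easy. Moreover, $a^{32}L$ and $\log n$ are at most $(\log N)^{O(k)}$. For small enough $\delta'$ we therefore have $M=N^{o(1)}$, and the running time is $2^{N^{o(1)}}$.

Finally, given an arbitrary 3CNF formula, apply Fact 2.6 and then the procedure above, cutting off any run that exceeds its time bound. Repeat polynomially many times, and accept only if a satisfying assignment is found. Fact 2.6 increases the number of variables by a fixed polynomial. So in case (b), and in case (a) with $a$ large in terms of $b$ and $\gamma$, we obtain a randomized algorithm for 3SAT that contradicts the assumption. □

## 6. Conclusion and Future Research

We compared efficient learners with the best learner for each individual network, taking as the benchmark the larger of that learner's error and the network's instability. With a sample overhead polynomial in $\log n$ and $1/\varepsilon$, the CPZ algorithm comes within a factor $O(\log n)$ of this benchmark. Under the stated hardness assumption for 3SAT, no polynomial-time learner with such an overhead achieves a factor $o(\log n)$.

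Two questions remain open. Our hard networks have correlated edges, and a smaller factor may be achievable for independent cascades or for deterministic networks. Also, Theorem 5.1 rules out at most $2^{(\log n)^{\delta'}}$ samples, and we do not know whether the gap persists with $n^{\Omega(1)}$ samples.
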